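\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{apalike}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ld}{\lambda_0^{\bullet}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{PERFECT COHERENCE BETWEEN SEQUENCES OF ACTION POTENTIALS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A spike train and a delayed copy of it have a coherence of one. This paper proves converses, for jointly stationary trains with finite second moments, in which the coherence is known only in a limited band and the phase is not known at all. Suppose that one train is ergodic and has a conditional intensity, and that a second train fires no faster. If their coherence is one on any set of frequencies whose two-sided width exceeds the rate of the second train, then the second train is a delayed copy of the first, spike for spike. This threshold cannot be lowered. Next an ergodic output of arbitrary rate is considered, with several inputs which have a joint conditional intensity. If the multiple coherence is one on an interval longer than twice the output rate, on which the spectra are continuous and the input spectral matrix is nonsingular, then the output is a finite superposition of delayed inputs. Finally, for two binned trains which are not determined by their past, a coherence of one on any set of positive measure is shown to force the transfer function there to be a ratio of polynomials with integer coefficients.
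\end{abstract}

\section{Introduction}

The coherence is the standard frequency domain measure of the relationship between two spike trains \cite{br,ros}. Part of its appeal is that it lies on a fixed scale from zero to one. In \cite{jm} the top of this scale is illustrated by identical trains and by trains which differ by a lag. The same paper finds that the degrees of freedom of a spectral estimate are limited by the number of spikes. It is natural to ask what else can reach the top of the scale, especially as the coherence is only ever examined in a limited band. For continuous processes the answer is uninformative, since a process is perfectly coherent with any filtered version of itself. A filtered spike train, however, is seldom a spike train. It will be shown that the answer for spike trains is governed by a comparison between degrees of freedom and spikes.

Three results are given. Firstly, suppose that an ergodic train has a conditional intensity, as do the usual stochastic models of a neuron. Any train which fires no faster, and which is perfectly coherent with it on a set of two-sided width greater than the slower rate, is a delayed copy of it. Below this threshold there are examples with an arbitrary smooth phase. Secondly, let an ergodic train be an exact linear function of several inputs with a joint conditional intensity, on an interval longer than twice its own rate. Under a regularity condition on the spectra, it can only relay their spikes. Thirdly, for binned trains which are not determined by their past there is no threshold, and perfect coherence in any band forces a rational transfer function in that band.

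The closest earlier work concerns the recovery of spikes from a filtered signal. Recovery at a rate proportional to the number of spikes is established for periodic and finite streams in \cite{vmb}, and for well separated spikes in \cite{cfg}. Arbitrary finite sets of frequencies are studied in \cite{msw}. In each case the filter is known, whereas the coherence allows an unknown gain and phase at every frequency. Unknown filters have been treated for short disjoint pulses \cite{hb}, and for independent non-Gaussian inputs with all frequencies available \cite{ch}. The completeness of exponentials whose frequencies form a random point set, a linear problem which enters the proofs, is studied in \cite{su,gh}. For a single integer valued sequence a spectral gap is known to force periodicity \cite{bsw}, and the spike field coherence is known to depend on the rate \cite{lke}. None of these works identifies the pairs of spike trains which are perfectly coherent in a band.

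The paper begins with the definitions. The three results are then stated and interpreted, and examples are given which show how far the hypotheses are needed. The proofs are in the appendices. They draw on information dimension \cite{ren,wv}, eigenvalue counting of the kind used in \cite{lan}, von Neumann dimension \cite{luck} and, for binned trains, the determinant method of \cite{can}.

\section{Population measures}

\subsection{Spike trains}

Throughout, $N_0,N_1,\dots,N_p$ are point processes on the whole line which are jointly stationary in the strict sense. They have rates $\lambda_a>0$, and $E\{N_a[0,1)^2\}<\infty$. It is convenient to call $N_0$ the output and the others the inputs, although no causal relation is assumed. The output may have coincident spikes, which are counted with multiplicity in $\lambda_0$. The rate of its distinct spike times is written $\ld$. The train obtained by delaying every spike of $N$ by $\tau$ is written $N+\tau$, and $\tau$ may have either sign.

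\subsection{Conditional intensity}

The inputs have a (joint) conditional intensity if no two of their spikes coincide and there are stationary predictable processes $\Lambda_a(t)\ge0$ such that
\begin{equation}
E\Big\{\sum_{t\in N_a}h(t)\Big\}=E\Big\{\int h(t)\Lambda_a(t)\,dt\Big\},\qquad a=1,\dots,p, \label{ci}
\end{equation}
for every predictable $h\ge0$. Predictability refers to the joint history of the inputs. Poisson processes, doubly stochastic Poisson processes with a rate function, renewal processes with an interval density and Hawkes processes all have this property \cite{dvj}. Refractory periods and arbitrarily long memory are permitted.

\subsection{Definitions}

Let $e_t(f)=\exp(-2\pi ift)$. For a smooth function $g$ of compact support put
\begin{equation}
N_a(g)=\sum_{t\in N_a}\int g(f)e_t(f)\,df .
\end{equation}
The spectral measures $\sigma_{ac}$ are defined by $\mathrm{cov}\{N_a(g),N_c(h)\}=\int gh^*\,d\sigma_{ac}$, and are translation bounded \cite{dvj}. The spectra and cross spectra $S_{ac}(f)$ are the densities of their absolutely continuous parts. For a single input the coherency and the transfer function are
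\begin{equation}
\gamma(f)=\frac{S_{01}(f)}{\sqrt{S_{00}(f)S_{11}(f)}},\qquad b(f)=\frac{S_{01}(f)}{S_{11}(f)} .
\end{equation}
The coherence is said to be one at $f$ if $S_{00}S_{11}>0$ and $|\gamma|=1$ there.

For several inputs with a nonsingular spectral matrix, the transfer functions $b_a$ solve $\sum_{a\ge1}b_aS_{ac}=S_{0c}$ for $c=1,\dots,p$. The residual spectrum is
\begin{equation}
S_{\rm res}=S_{00}-2\,\mathrm{Re}\sum_{a\ge1}b_a^*S_{0a}+\sum_{a,c\ge1}b_ab_c^*S_{ac}, \label{res}
\end{equation}
which reduces to $S_{00}(1-|\gamma|^2)$ when $p=1$. It vanishes where the multiple coherence is one.

The width $|F|$ of a set of frequencies is its Lebesgue measure, with positive and negative frequencies both counted. Thus the band from 20 to 40 Hz, together with its mirror image, has width 40 Hz.

\section{Two Cells}

\subsection{Perfect coherence}

\begin{theorem}\label{T1}
Let $N_1$ be ergodic and have a conditional intensity, and let $\lambda_0\le\lambda_1$. If the coherence of $N_0$ and $N_1$ is one on a measurable set of width greater than $\lambda_0$, then there is a constant $\tau$ such that $N_0=N_1+\tau$ almost surely.
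\end{theorem}

The proof is in appendix \ref{appC}. The set may lie anywhere on the frequency axis and need not contain an interval. No model is assumed for $N_0$, the spectra may contain lines, and the gain and phase need only be measurable.

If both trains are ergodic and each has a conditional intensity with respect to its own history, the theorem gives a dichotomy. Either one train is a delayed copy of the other, or the set on which their coherence is one has width at most $\min(\lambda_0,\lambda_1)$. Cells with different rates always fall in the second case.

The threshold has a simple reading. A multitaper estimate with half bandwidth $W$, from a record of length $T$, has $\nu_0\approx4WT$ degrees of freedom. Away from zero frequency it draws on a band of width $4W$. The threshold is therefore the point at which $\nu_0$ equals the expected number of spikes of the slower cell.

\subsection{Nearly perfect coherence}

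The conclusion survives a small residual spectrum, provided that the gain and the slope of the transfer function are controlled.

\begin{corollary}\label{C1}
Fix the law of an ergodic train $N_1$ with a conditional intensity, a bounded open set $F$ with $|F|>\lambda_1$ on which $S_{11}>0$, and numbers $L,\epsilon>0$. There is a $\delta>0$ with the following property. Suppose that $\lambda_0\le\lambda_1$, that $E\{N_0[0,1)^2\}\le L$, and that the spectral measures have no singular part in $F$. Suppose also that on $F$ the transfer function has Lipschitz constant at most $L$ and satisfies $1/L\le|b|\le L$. If
\begin{equation}
\int_F S_{00}(1-|\gamma|^2)\,df\le\delta ,
\end{equation}
then for some $\tau$ the spikes $t\in N_1$ which have no spike of $N_0$ within $\epsilon$ of $t+\tau$ occur at a rate of at most $\epsilon$.
\end{corollary}

The proof, also in appendix \ref{appC}, is by compactness and gives no numerical value for $\delta$.

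\section{Several Inputs}

A faster output has more possibilities, since it may answer each input spike with a fixed burst, or merge the spikes of several inputs. On a long enough interval there are no others.

\begin{theorem}\label{T2}
Let $N_1,\dots,N_p$ have a joint conditional intensity and let $N_0$ be ergodic. Let $I$ be a compact interval with $|I|>2\lambda_0$, on which the spectral measures are absolutely continuous with continuous densities and the spectral matrix of the inputs is nonsingular. Then $S_{\rm res}=0$ on $I$ if and only if $N_0$ is almost surely the superposition of finitely many trains
\begin{equation}
N_a+\tau_{aj},\qquad a=1,\dots,p,\quad j=1,\dots,n_a,
\end{equation}
where the delays $\tau_{aj}$ and the integers $n_a\ge0$ are constants.
\end{theorem}

The proof is in appendix \ref{appD}. The interval may be $[-W,W]$ for any $W>\lambda_0$. Under these hypotheses, then, a cell which is exactly linear in its inputs up to a frequency just above its own firing rate is a relay. It cannot attenuate an input, subtract it or smooth it. Its rate must be $\sum_an_a\lambda_a$, and with one input the ratio $\lambda_0/\lambda_1$ must be an integer.

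\section{Binned Spike Trains}

Spike trains are often reduced to counts in bins, which will be taken to have unit width. Let $X_n=(X_{0,n},X_{1,n})$ be a stationary sequence of pairs of integers with finite variance. Its spectra and coherency are defined in the usual way for $|f|\le1/2$. The remote past is the intersection over $n$ of the completed $\sigma$-fields generated by $\{X_k:k\le n\}$. For a polynomial $P(z)=\sum_kP_kz^k$, write $P*X_a$ for the sequence $\sum_kP_kX_{a,n-k}$.

\begin{theorem}\label{T3}
Suppose that the pair $X_n$ is not almost surely a function of the earlier pairs, and that the coherence is one on a set $F$ of positive measure. Then there are nonzero polynomials $P,Q$ with integer coefficients such that
\begin{equation}
b(f)=P(e^{-2\pi if})/Q(e^{-2\pi if})
\end{equation}
for almost every $f\in F$, and $Q*X_0-P*X_1$ is determined by the remote past. If the remote past is trivial, then $Q*X_0-P*X_1$ is constant and the coherence is one at almost every frequency.
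\end{theorem}

The proof is in appendix \ref{appE}. For counts which forget their remote past, perfect coherence therefore occurs almost everywhere or almost nowhere. The next section shows that this is false when the spike times vary continuously.

\section{Example Coherencies}

\subsection{A train which follows a signal}

The examples use a form of click modulation \cite{log}. A related construction of point processes with a spectral gap appears in \cite{bj}. Let $N_1$ be a stationary renewal train, of any rate, whose intervals are a fixed positive dead time plus an exponential variable. It is mixing, it has a conditional intensity, and its spectrum is continuous and positive. Let $\beta$ be smooth with compact support in $(0,1/2)$, and let $B(t)$ be the result of passing $N_1$ through the filter with transfer function $\epsilon\beta$. Because of the dead time $\sup|B|=O(\epsilon)$.

The frequencies of a bounded function will mean the support of its Fourier transform. Let $A(t)$ be a uniformly small stationary function of $N_1$ with frequencies in $(0,W']$, where $W'<1$. With $\theta$ an independent uniform phase, put
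\begin{equation}
\vartheta(t)=2\pi t+\theta-2\,\mathrm{Im}\log(1+A(t)).
\end{equation}
By Bernstein's inequality $\vartheta'$ is uniformly close to $2\pi$ and the higher derivatives are bounded. The times at which $\vartheta$ is a multiple of $2\pi$ form a stationary train $R$ of rate one, and the pair $(R,N_1)$ is ergodic. Poisson summation gives, in the sense of distributions,
\begin{equation}
\frac{dR}{dt}=1-\frac1\pi\frac{d}{dt}\,\mathrm{Im}\log(1+A)+\sum_{k\ne0}\frac{1}{2\pi ik}\frac{d}{dt}e^{ik\vartheta}. \label{click}
\end{equation}
The function $e^{i\vartheta}=e^{i(2\pi t+\theta)}(1+A^*)/(1+A)$ has frequencies in $[1-W',\infty)$, as do its positive powers. The last sum therefore contributes nothing at $|f|<1-W'$.

\subsection{Below the threshold}

Take a small $h>0$ and let $\beta$ be nonzero exactly on $(h,1/2-h)$. Obtain $A$ from $e^B-1$ with a smooth filter which equals one on $[0,1/2-h/2]$ and vanishes for $|f|\ge1/2$. The difference $G=e^B-1-A$ has frequencies in $[1/2-h/2,\infty)$, and so does
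\begin{equation}
\log(1+A)-B=\log(1-e^{-B}G).
\end{equation}
By equation \ref{click}, the train $N_0=R$ has coherence one with $N_1$ for $h<|f|<1/2-h$, and its transfer function at positive frequencies is $-\epsilon f\beta(f)$. The phase may be any smooth function on $[h,1/2-h]$. The band has width $(1-4h)\lambda_0$, and $\lambda_1\ge\lambda_0$ may be chosen freely. The intervals of $R$ are all close to one, so it is not a copy of $N_1$. Hence the threshold in theorem \ref{T1} cannot be lowered for any pair of rates.

\subsection{A faster output}

Now let $\beta\ne0$ be supported in $[1/3-h,1/3+h]$ and take $A=B$. The frequencies of $\log(1+A)-B$ are at least $2/3-2h$. Let $N_0$ be the superposition of $R$ and $N_1$, which has rate $1+\lambda_1$. Its residual spectrum vanishes for $|f|<2/3-2h$, and at positive frequencies $b=1-\epsilon f\beta(f)$. This function is not analytic, so $N_0$ is not a superposition of delayed copies of $N_1$. Taking $h$ and $\lambda_1$ small shows that the factor 2 in theorem \ref{T2} cannot be replaced by any number below $4/3$.

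\subsection{Fixed doublets}

Let each event of a Poisson process give rise to two spikes of $N_1$ separated by $1$, and two spikes of $N_0$ separated by $\sqrt2$. The rates are equal and the coherence is one almost everywhere, but neither train is a delayed copy of the other. The conditional intensity therefore cannot be omitted from theorems \ref{T1} and \ref{T2}. The same construction on bins, with separations $1$ and $2$, shows that the denominator in theorem \ref{T3} is needed.

\section{Summary}

Perfect coherence in a limited band is a second order property, but under the conditions collected in table \ref{tab} it determines the relation between the trains exactly, or for binned trains up to a term fixed by the remote past. When the output fires no faster than the input the threshold is one degree of freedom per spike, and it is sharp. The case of a band exactly at this threshold has not been settled. Nor has the best constant in theorem \ref{T2}, which has been shown to lie between $4/3$ and $2$.

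\begin{table}[htbp]
\begin{center}
\small
\begin{tabular}{|c|p{4.4cm}|p{2.7cm}|p{3.2cm}|}\hline
Thm. & Assumptions & Band & Conclusion\\ \hline
\ref{T1} & Ergodic input with a conditional intensity, $\lambda_0\le\lambda_1$ & Any set wider than $\lambda_0$ & Delayed copy\\ \hline
\ref{T2} & Joint conditional intensity, ergodic output, continuous spectra, nonsingular inputs & Interval longer than $2\lambda_0$ & Superposition of delayed copies\\ \hline
\ref{T3} & Integer counts not determined by their past & Any set of positive measure & Rational transfer function\\ \hline
\end{tabular}
\end{center}
\caption{Consequences of perfect coherence in a band.}
\label{tab}
\end{table}

\appendix

\section{Dimension Per Unit Time}
\label{appA}

\subsection{Definition and properties}

Two kinds of complex Hilbert space are used. The first is $L^2(F)$, for a bounded Borel set $F$, with the vectors $u_t=e_t$ and with $\mu$ equal to Lebesgue measure in $t$. The second is $\ell^2(\Pi)$, where $\Pi$ is a stationary set of spike times of finite rate, labelled by train if several trains are involved. Here $u_t$ is the coordinate vector of a spike and $\mu$ is counting measure. In both cases $\|v\|^2=\int|\ip{v}{u_t}|^2\mu(dt)$.

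A random bounded operator $X$ between such spaces is called stationary if its entries $\ip{Xu_t}{u_s}$ are measurable and are unchanged when $t$, $s$ and all the trains are shifted together. Products, adjoints and polar factors of stationary operators are stationary. So are multiplication by a fixed bounded function of $f$ and restriction to a subset of $F$. A closed subspace $M$ is stationary if its orthogonal projection $P_M$ is. Define
\begin{equation}
[X]^2=E\Big\{\int_{[0,1)}\|Xu_t\|^2\mu(dt)\Big\},\qquad \dim M=[P_M]^2 .
\end{equation}
The quantity $[X]^2$ is the sum over $k$ of the expected integral of $|\ip{Xu_t}{u_s}|^2$ over $t\in[0,1)$ and $s\in[k,k+1)$. Shifting the $k^{th}$ term by $-k$ gives
\begin{equation}
[X]=[X^*]. \label{mtp}
\end{equation}
Only the moduli of the entries need be stationary for this to hold. The following facts are standard for von Neumann dimension \cite{luck}, and their short proofs are included.

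\begin{lemma}\label{L1}
Let $M$ be a stationary subspace.
\begin{enumerate}
\item[(a)] The dimension of $L^2(F)$ is $|F|$, and that of $\ell^2(\Pi)$ is the rate of $\Pi$. Dimension is additive over orthogonal sums. Nested stationary subspaces of equal dimension coincide almost surely.
\item[(b)] If $X$ is stationary then $\dim\overline{XM}+\dim(M\cap\ker X)=\dim M$.
\item[(c)] Let $D$ be multiplication by a fixed bounded function on $L^2(F)$, or the diagonal operator on $\ell^2(\Pi)$ with entries $c_ae^{-2\pi i\eta t}$, where $\eta$ is real and the constant $c_a$ depends only on the label. If $DM\subset M$ then $P_M$ commutes with the spectral projections of $D$.
\item[(d)] Let a vector $v_t\in M\subset L^2(F)$ be attached, in a stationary way, to each distinct spike time of a train. If no $v_t$ lies in the closed span of the earlier ones, then $\dim M$ is at least the rate of these times.
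\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition, since by stationarity $[P_M]=0$ implies $P_M=0$. For (b), apply equation \ref{mtp} to the partial isometry in the polar decomposition of $XP_M$.

For (c) write $P=P_M$. A shift multiplies $D$ by a scalar of modulus one, so equation \ref{mtp} gives $[PDP]=[PD^*P]$. As $D$ is normal, $[DP]=[D^*P]$. Hence
\[
[(1-P)D^*P]^2=[D^*P]^2-[PD^*P]^2=[(1-P)DP]^2=0 .
\]
Thus $P$ commutes with $D$ and $D^*$, and so with the spectral projections.

For (d), remove from each $v_t$ its projection on the span of the earlier vectors and normalise. The resulting orthonormal family defines a stationary isometry from $\ell^2$ of the spike times into $M$, and (b) applies.
\end{proof}

\subsection{The span of a spike train}

Let $M_F(N)$ be the closed span in $L^2(F)$ of the vectors $e_t$ with $t\in N$. On a unit interval any smooth function satisfies $\sup|u|^2\le2\int(|u|^2+|u'|^2)$. Applying this to $u(t)=\ip{v}{e_t}$, and using Plancherel's theorem and duality, gives
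\begin{equation}
\Big\|\sum_jx_je_{t_j}\Big\|^2\le C_F\sum_k\Big(\sum_{t_j\in[k,k+1)}|x_j|\Big)^2 . \label{pp}
\end{equation}
Let $w_t$ be the reciprocal of the number of spikes of $N_a$ within unit distance of $t$. By equation \ref{pp}, the operator
\begin{equation}
\Phi_ax=\sum_tw_tx_te_t \label{syn}
\end{equation}
is bounded from $\ell^2$ of the distinct spike times of $N_a$ to $L^2(F)$. It is stationary and its range is dense in $M_F(N_a)$. It follows that $\dim M_F(N_a)$ is at most the rate of distinct spike times.

\begin{lemma}\label{L2}
If $N_1$ is ergodic and has a conditional intensity, then for every bounded Borel set $F$,
\[
\dim M_F(N_1)=\min(\lambda_1,|F|).
\]
\end{lemma}

\begin{proof}
Both upper bounds have been shown. By ergodicity the event $M_F(N_1)=L^2(F)$ has probability zero or one, and in the second case the dimension is $|F|$. Suppose that it has probability zero. Let $M_{<t}$ be the closed span of the $e_s$ with $s\in N_1$ and $s<t$, and let $h(t)$ indicate that $e_t\in M_{<t}\ne L^2(F)$. This process is predictable. Between consecutive spikes $M_{<t}$ is fixed. If $v\ne0$ is orthogonal to it, then $h(t)=1$ only at zeros of the nonzero entire function $\ip{e_t}{v}$. Thus $h$ vanishes outside a countable set, and equation \ref{ci} shows that it vanishes at every spike. Lemma \ref{L1}(d) now gives a dimension of at least $\lambda_1$.
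\end{proof}

\section{Derivation of the Dimension Bound}
\label{appB}

The following bound is used for both theorem \ref{T1} and theorem \ref{T2}. The idea is that a linear relation between the trains removes as many degrees of freedom as the rank of its Jacobian, while the inputs need one degree of freedom for each of their spikes.

\begin{proposition}\label{P1}
Let the inputs have a joint conditional intensity. Let $F$ be a compact set which carries no singular part of the spectral measures. If the $b_a$ are bounded on $F$ and $S_{\rm res}=0$ almost everywhere on $F$, then
\begin{equation}
d:=\dim\overline{M_F(N_0)+\textstyle\sum_{a\ge1}b_aM_F(N_a)}\ \le\ \ld .
\end{equation}
\end{proposition}

Write $\lambda_{\rm in}=\sum_{a\ge1}\lambda_a$ and fix a small $\epsilon>0$. The record length $T$ is an integer which will tend to infinity.

\subsection{The constraint in a finite record}

List the distinct spike times of all the trains in $[0,T)$ as $x_1,\dots,x_n$, in order, breaking ties by label. The {\it pattern} is the list of their labels, multiplicities and integer parts. Let $c_k$ be the total number of spikes in $[k,k+1)$, with multiplicity. A unit interval with $c$ spikes has at most $(2p+2)^c$ patterns, and $c_0$ has a finite mean. The entropy of the pattern is therefore $O(T)$.

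Put $g_j(f)=m_jf$ for an output spike of multiplicity $m_j$, and $g_j(f)=-fb_a(f)$ for a spike of input $a$. In $L^2(F)$ define
\begin{equation}
\Psi(x)=\sum_jg_je_{x_j},\qquad v_j=\partial\Psi/\partial x_j=-2\pi if\,g_je_{x_j}.
\end{equation}
Then
\begin{equation}
E\{\|\Psi(x)\|^2\}=o(T). \label{small}
\end{equation}
To see this, let $Y_a(f)$ be the sum of $e_t(f)$ over the spikes of $N_a$ in $[0,T)$. The means $fE\{Y_a(f)\}$ are bounded uniformly in $T$. The covariance of $Y_a$ and $Y_c$, divided by $T$, is the convolution of $\sigma_{ac}$ with the Fej\'er kernel. The contribution of the absolutely continuous part tends to $S_{ac}$ in $L^1(F)$. That of the singular part tends to zero in $L^1(F)$ by dominated convergence, because the Fej\'er means of the indicator of $F$ tend to zero off $F$ and are at most $C/(1+f^2)$. The left side of equation \ref{small}, divided by $T$, thus tends to $\int_Ff^2S_{\rm res}\,df=0$.

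\subsection{The rank of the Jacobian}

Let $Vz=\sum_jz_jv_j$ for $z\in\mathbb C^n$, and let $A=VV^*$. For $\rho>0$ let $r$ be the number of eigenvalues of $A$ which are at least $\rho^2$. Then
\begin{equation}
r+\rho n\ \ge\ \mathrm{tr}\,A(A+\rho)^{-1}=\int\Big(|F|-\min_z\big\{\|e_t-Vz\|^2+\rho|z|^2\big\}\Big)dt .
\end{equation}
The integrand is nonnegative. For $1/\rho<t<T-1/\rho$, restrict $z$ to the spikes within $1/\rho$ of $t$. This bounds the integrand below by a stationary process $q_\rho(t)$.

As $\rho$ decreases to zero, $q_\rho(t)$ increases to $\|Pe_t\|^2$, where $P$ projects on the closed span of the $v_j$ for all spikes on the line. Multiplication by $f^2$ is injective, so by lemma \ref{L1}(b) this span has dimension $d$. Hence $\rho$ can be fixed so that
\begin{equation}
E\{r\}\ge(d-\epsilon)T \label{rank}
\end{equation}
for large $T$. For real $z$ one has $\|Vz\|^2=z^{\top}\mathrm{Re}(V^*V)z$. Since $\mathrm{Re}(V^*V)\ge\frac12V^*V$ as Hermitian matrices, this real quadratic form has at least $r$ eigenvalues which are at least $\rho^2/2$.

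\subsection{An upper bound on the entropy}

Let $\delta_k=2^{-2^k}$, so that $\delta_{k+1}=\delta_k^2$, and fix $K$. Call the record good if
\begin{equation}
\sum_{k=0}^{T-1}c_k^2\le LT\qquad\text{and}\qquad\|\Psi(x)\|\le\delta_K\sqrt T .
\end{equation}
By equation \ref{small}, the probability that it is not good is at most $E\{c_0^2\}/L+o(1)$. Also $E\{n^2\}\le T^2E\{c_0^2\}$. By the Cauchy--Schwarz inequality, $L$ can be fixed independently of $K$ so that $E\{n;\text{not good}\}\le\epsilon T$ for large $T$. A good record has $n\le LT$. Below, $C$ denotes constants which do not depend on $T$ or $K$.

Fix the pattern and the value of $r$. Suppose that $x$ and $x+z$ are good and lie in the same dyadic cube of side $\delta=\delta_k$, where $k<K$. Taylor's formula and equation \ref{pp} give
\begin{equation}
\|Vz\|\le\|\Psi(x)\|+\|\Psi(x+z)\|+C\delta^2\sqrt T\le C\delta^2\sqrt T ,
\end{equation}
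where $V$ is evaluated at $x$. Thus $z$ lies in the orthogonal product of a ball of radius $C\delta^2\sqrt T$ in $r$ dimensions and a ball of radius $C\delta\sqrt T$ in $n-r$ dimensions. Every cube of side $\delta^2$ which meets this product is contained in the same product with a larger $C$.

In any dimension a ball of radius $R$ has volume at most $e^{\pi R^2}$, since $e^{-\pi|z|^2}$ has unit integral. Comparing volumes, the good vectors in a cube of side $\delta$ are covered by at most
\[
\delta^{2r}\,\delta^{n-r}\,e^{CT}/\delta^{2n}=\delta^{-(n-r)}e^{CT}
\]
dyadic cubes of side $\delta^2$. There are $2^n$ cubes of side $\delta_0$ to begin with, and $\delta_0\cdots\delta_{K-1}\ge\delta_K$. All the good vectors are therefore covered by $\delta_K^{-(n-r)}e^{C(K+1)T}$ cubes of side $\delta_K$. For other records the trivial bound $\delta_K^{-n}$ applies.

Let $H$ be the joint entropy of the pattern and the cube of side $\delta_K$ containing $x$. The pattern, $r$ and the indicator of a good record together have entropy $O(T)$. Conditioning on them, and using equation \ref{rank}, gives for large $T$
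\begin{equation}
H/T\le(\ld+\lambda_{\rm in}-d+2\epsilon)\log(1/\delta_K)+C(K+1). \label{upper}
\end{equation}

\subsection{A lower bound on the entropy}

Now put $\delta=\delta_K$. The pattern and the cube determine which bins of width $\delta$ contain an input spike. Let $\pi_\delta$ be the probability that $[0,\delta)$ contains one, given the earlier history of the inputs. The chain rule and stationarity give
\begin{equation}
H\ge(T/\delta)\,E\{\pi_\delta\log(1/\pi_\delta)\}.
\end{equation}
By equation \ref{ci}, $\pi_\delta/\delta$ is at most a conditional expectation of the average of $\sum_a\Lambda_a$ over the bin. These variables are therefore uniformly integrable. Input spikes do not coincide, so $E\{\pi_\delta\}/\delta\to\lambda_{\rm in}$ as $\delta\to0$. Hence there is a constant $C'$ such that $E\{\pi_\delta;\pi_\delta\le C'\delta\}\ge(\lambda_{\rm in}-\epsilon)\delta$ for all small $\delta$, and
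\begin{equation}
H/T\ge(\lambda_{\rm in}-\epsilon)\big(\log(1/\delta_K)-\log C'\big). \label{lower}
\end{equation}
Combine equations \ref{upper} and \ref{lower}, divide by $\log(1/\delta_K)=2^K\log2$ and let $K\to\infty$. The result is $d\le\ld+3\epsilon$, which proves proposition \ref{P1}. \qed

\section{Derivation of the Results for Two Cells}
\label{appC}

\subsection{Proof of theorem \ref{T1}}

Within the set where the coherence is one choose a compact $F$, with $|F|>\lambda_0$, which carries no singular spectrum and on which $b$ and $1/b$ are bounded. Lemma \ref{L2} and proposition \ref{P1} give
\[
\min(\lambda_1,|F|)=\dim bM_F(N_1)\le d\le\ld\le\lambda_0 .
\]
Since $\lambda_0<|F|$ and $\lambda_0\le\lambda_1$, it follows that $\lambda_1$, $d$, $\ld$ and $\lambda_0$ have a common value $\lambda$. Thus $N_0$ has no coincident spikes, and by lemma \ref{L1}(a)
\begin{equation}
M_F(N_0)\subset bM_F(N_1). \label{inc}
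\end{equation}

The rest of the proof uses the fact that a shift in frequency multiplies each exponential by a scalar,
\begin{equation}
e_t(f+\eta)=e^{-2\pi i\eta t}e_t(f). \label{shift}
\end{equation}
Choose $\eta$ so small that $F'=F\cap(F-\eta)$ has $|F'|>\lambda$. Choose it also so that, almost surely, the numbers $e^{-2\pi i\eta t}$ are distinct within each train. Each realization excludes only countably many $\eta$, so this is possible by Fubini's theorem.

Restriction to $F'$ maps $bM_F(N_1)$ onto a dense subspace of $bM_{F'}(N_1)$, and both spaces have dimension $\lambda$. Lemma \ref{L1}(b) therefore shows that, almost surely,
\begin{equation}
v\in bM_F(N_1)\ \text{ and }\ v=0\text{ on }F'\quad\Longrightarrow\quad v=0 . \label{uc}
\end{equation}

{\it The two spans are equal.} Let $D_0$ be the diagonal operator on $\ell^2(N_0)$ with entries $e^{-2\pi i\eta s}$. If $\Phi_0y=0$, then $\Phi_0D_0y$ vanishes on $F'$ by equation \ref{shift}, and hence on $F$ by equations \ref{inc} and \ref{uc}. So $\ker\Phi_0$ is invariant under $D_0$. The entries of $D_0$ are distinct, and by lemma \ref{L1}(c) the kernel is spanned by coordinate vectors. It contains none, so it is zero. Thus $\dim M_F(N_0)=\lambda$, and equality holds in equation \ref{inc}.

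{\it The shift multiplies $b$ by a constant.} Restrict this equality to $F'$, both directly and after shifting by $\eta$. By equation \ref{shift},
\[
b\,M_{F'}(N_1)=M_{F'}(N_0)=b(\cdot+\eta)\,M_{F'}(N_1).
\]
Hence $M_{F'}(N_1)$ is invariant under multiplication by $m=b(\cdot+\eta)/b$. If $m$ is not almost everywhere constant, its values divide $F'$ into two sets $G$ and $G'$ of positive measure. Lemma \ref{L1}(c) then gives $M_{F'}(N_1)=M_G(N_1)\oplus M_{G'}(N_1)$, and lemma \ref{L2} gives
\[
\lambda=\min(\lambda,|G|)+\min(\lambda,|G'|).
\]
This is impossible, because both terms are positive and $|G|+|G'|>\lambda$. Therefore $b(f+\eta)=cb(f)$ on $F'$, with a constant $c\ne0$.

{\it The spikes are paired.} Let $\mathcal K$ be the space of pairs $(y,x)$ in $\ell^2(N_0)\oplus\ell^2(N_1)$ with $\Phi_0y=b\,\Phi_1x$. By lemma \ref{L1}(b), $\dim\mathcal K=2\lambda-\lambda=\lambda$. Let $D$ be diagonal, with entries $e^{-2\pi i\eta s}$ on $N_0$ and $ce^{-2\pi i\eta t}$ on $N_1$. If $(y,x)\in\mathcal K$, then shifting by $\eta$ shows that $D(y,x)$ satisfies the defining relation on $F'$, and equation \ref{uc} extends it to $F$. By lemma \ref{L1}(c), $\mathcal K$ is spanned by eigenvectors of $D$.

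An eigenvector has at most one nonzero coordinate in each train. One which lies in $\mathcal K$ must have exactly one in each, say at $s\in N_0$ and $t\in N_1$, and then $b$ is a constant multiple of $e_{s-t}$ on $F$. The function $b$ is not random, and different exponentials are not proportional on a set of positive measure. So $s-t$ always equals one constant $\tau$.

The map $(y,x)\mapsto x$ is therefore injective from $\mathcal K$ into $\ell^2$ of those $t\in N_1$ for which $t+\tau\in N_0$. By lemma \ref{L1}(b) these spikes have rate at least $\lambda$. Both trains have rate $\lambda$, so $N_0=N_1+\tau$ almost surely. \qed

\subsection{Proof of corollary \ref{C1}}

Suppose that there are counterexamples with $\delta\to0$ and transfer functions $b^{(n)}$. Along a subsequence the $b^{(n)}$ converge uniformly on $F$ to a continuous $b$ with $|b|\ge1/L$. The rates are bounded, so along a further subsequence the pairs of trains converge in law. The limit is jointly stationary and satisfies the same bounds on the rate and the second moment.

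Let $g$ be smooth with compact support in $F\setminus\{0\}$, and let $\tilde b$ be smooth. For the $n^{th}$ pair,
\[
E\{|N_0(g)-N_1(\tilde bg)|^2\}=\int|g|^2\big(S_{\rm res}+|b^{(n)}-\tilde b|^2S_{11}\big)df .
\]
These linear statistics converge in law, as their test functions decay rapidly and the rates are bounded. By Fatou's lemma the same expectation for the limit is at most $\int|g|^2|b-\tilde b|^2S_{11}\,df$. Letting $\tilde b\to b$ on the support of $g$ shows that, for the limit, the measure
\[
\sigma_{00}-2\,\mathrm{Re}(b^*\sigma_{01})+|b|^2\sigma_{11}
\]
vanishes on $F\setminus\{0\}$. Hence $S_{01}=bS_{11}$ and $S_{00}=|b|^2S_{11}>0$ almost everywhere on $F$, and theorem \ref{T1} gives $N_0=N_1+\tau$ in the limit.

Consequently the number of $t\in N_1\cap[0,1)$ with no output spike within $\epsilon$ of $t+\tau$ tends to zero in probability along the subsequence. It is bounded by $N_1[0,1)$, whose law is fixed, so its mean also tends to zero. This is a contradiction. \qed

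\section{Derivation of the Result for Several Inputs}
\label{appD}

A superposition of delayed inputs has zero residual spectrum, with $b_a=\sum_je_{\tau_{aj}}$. For the converse, assume that $S_{\rm res}=0$ on $I$.

\subsection{Expansion in the output spikes}

For a compact interval $J$ let $PW(J)$ be the space of entire functions $u(t)=\int_Jg(f)e_t(f)\,df$ with $g\in L^2(J)$. Such a function defines a continuous linear functional on $L^2(J)$ which takes $e_t$ to $u(t)$. The space is closed under translation and, by the Paley--Wiener theorem, under division by $t-s$ at a real zero $s$. The product of two members of $PW(J)$ belongs to $PW(J+J)$.

If $|J|>\lambda_0$ then $\dim M_J(N_0)<|J|$. By ergodicity there is almost surely a nonzero member of $PW(J)$ which vanishes on $N_0$. Dividing out its zero at any chosen spike, to the full order, gives a member of $PW(J)$ which vanishes at all the other spike times but not at that one.

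It follows that there are unique vectors $\psi_s\in M_I(N_0)$, indexed by the distinct spike times, such that $\ip{e_{s'}}{\psi_s}$ is one for $s'=s$ and zero for the other spike times $s'$. Lemma \ref{L1}(d) applies to the $\psi_s$, so their closed span has dimension at least $\ld$. On the other hand $\dim M_I(N_0)\le\ld$. The $\psi_s$ therefore span $M_I(N_0)$, and its dimension is $\ld$. Proposition \ref{P1} now shows that, almost surely,
\begin{equation}
b_ae_t\in M_I(N_0)\qquad\text{for every }t\in N_a,\quad a\ge1 . \label{mem}
\end{equation}

Fix $a$, and let $Z$ be the set of output spike times measured from a typical spike of $N_a$, that is, under its Palm distribution. With probability one $Z$ has three properties. The function $b_a$ lies in $M_I(Z)$, by equation \ref{mem}. The corresponding vectors $\psi_\tau$, $\tau\in Z$, span $M_I(Z)$. Finally some nonzero member of $PW(I/2)$ vanishes on $Z$, since $|I/2|>\lambda_0$. Define $\beta_Z(\tau)=\ip{b_a}{\psi_\tau}$ for $\tau\in Z$, and $\beta_Z(\tau)=0$ otherwise.

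Let $Z$ and $Z'$ be any two sets with these properties, and let $\tau$ be real. Multiply the two functions in $PW(I/2)$ and divide out any zero at $\tau$. After normalisation this gives a member of $PW(I)$ which is one at $\tau$ and zero on the rest of $Z\cup Z'$. Its functional takes $b_a$ to $\beta_Z(\tau)$, because $b_a\in M_I(Z)$, and for the same reason to $\beta_{Z'}(\tau)$. The coefficients are therefore not random, and may be written $\beta_a(\tau)$.

In particular the countable set $\Gamma_a$ on which $\beta_a\ne0$ is almost surely contained in $Z$. This means that $N_a+\tau\subset N_0$ for each $\tau\in\Gamma_a$.

\subsection{Identification of the output}

For fixed $\sigma>0$, the indicator that $t-\sigma$ is an input spike is predictable and is zero for almost every $t$. By equation \ref{ci} no two input spikes are exactly $\sigma$ apart. The trains $N_a+\tau$, for $a\ge1$ and $\tau\in\Gamma_a$, are thus pairwise disjoint, and since they all lie in $N_0$ each $\Gamma_a$ is finite. The difference between $b_a$ and $\sum_\tau\beta_a(\tau)e_\tau$ lies in $M_I(Z)$ and is orthogonal to every $\psi_\tau$. Hence
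\begin{equation}
b_a=\sum_{\tau\in\Gamma_a}\beta_a(\tau)e_\tau\qquad\text{on }I .
\end{equation}

Consider the complex random measure
\[
R=N_0-\sum_{a\ge1}\sum_{\tau\in\Gamma_a}\beta_a(\tau)\,(N_a+\tau),
\]
which is supported on the output spikes. Choose an open interval $I'\subset I\setminus\{0\}$ of length greater than $\lambda_0$. For smooth $g$ with compact support in $I'$, the variable $R(g)$ has mean zero and variance $\int|g|^2S_{\rm res}\,df=0$. Almost surely $R$ is tempered, so by separability $R(g)=0$ for all such $g$ at once.

Take a compact interval $J\subset I'$ longer than $\lambda_0$, and a member of $PW(J)$ which is nonzero at exactly one output spike time. Multiply it by a Schwartz function which is nonzero at that time and whose Fourier transform is supported sufficiently near zero. The product has the form $\int ge_t\,df$ with $g$ as above. So $R$ has no mass at the chosen time, and hence $R=0$. By disjointness each $\beta_a(\tau)$, $\tau\in\Gamma_a$, is the multiplicity of an output spike, and is a positive integer. This proves theorem \ref{T2}. \qed

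\section{Derivation of the Result for Binned Trains}
\label{appE}

Two classical results are used. Firstly, for a stationary vector sequence with spectral density matrix $S$, the covariance $\Sigma$ of the one step linear prediction error satisfies $\det\Sigma=\exp\int\log\det S\,df$, which is zero if the integral diverges \cite{wm}. Secondly, a formal series $\sum_kb_kz^k$ over a field is rational over that field if the Hankel determinants $\det(b_{i+j+1})_{0\le i,j<n}$ vanish for all large $n$. This is Kronecker's criterion \cite{sal}. The way in which integrality is played against the decay of these determinants follows \cite{can}.

The spectral matrix is singular on $F$, so $\det\Sigma=0$. The sequence is not determined by its past, so $\Sigma\ne0$. The Wold decomposition therefore has a single unit innovation $\xi_n$,
\begin{equation}
X_{a,n}=\sum_{k\ge0}\phi_{a,k}\,\xi_{n-k}+X^d_{a,n},\qquad a=0,1, \label{wold}
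\end{equation}
where $X^d$ includes the mean, is uncorrelated with $\xi$ and is determined by the remote past. The functions $\phi_a(z)=\sum_k\phi_{a,k}z^k$ have square summable coefficients and do not both vanish at zero. Exchanging the trains if necessary, assume that $\phi_1(0)\ne0$.

With $z=e^{-2\pi if}$, the spectral matrix is the sum of $(\phi_a\phi_c^*)$ and a nonnegative matrix. On $F$ it has rank one, so it is a multiple of $(\phi_a\phi_c^*)$ almost everywhere on $F$. Hence neither $\phi_a$ is the zero function, and the transfer function on $F$ is the boundary value of $b(z)=\phi_0(z)/\phi_1(z)=\sum_kb_kz^k$.

By equation \ref{wold}, the errors in linearly predicting $X_{a,0},X_{a,1},\dots$ from negative times have the formal generating series $\phi_a(z)\sum_{n\ge0}\xi_nz^n$. The series for train 0 is thus $b(z)$ times that for train 1. Draw two futures independently given the same past, and subtract them. The predictions cancel, leaving formal series $d_0$ and $d_1$ with integer coefficients and
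\begin{equation}
d_0(z)=b(z)\,d_1(z).
\end{equation}
With positive probability the two futures differ at time zero. Fix such an outcome. Then $d_1(0)\ne0$, and the $b_k$ are rational numbers.

For two series $u$ and $v$, let $\Delta_n(u,v)$ be the determinant whose $2n$ rows are the first $2n$ coefficients of $z^iu$ and $z^iv$, for $0\le i<n$. Up to sign $\Delta_n(1,b)$ is the Hankel determinant above. Multiplication by $u$ modulo $z^{2n}$ is triangular with determinant $u(0)^{2n}$, so
\begin{equation}
\Delta_n(d_1,d_0)=d_1(0)^{2n}\Delta_n(1,b)=\big(d_1(0)/\phi_1(0)\big)^{2n}\Delta_n(\phi_1,\phi_0). \label{hank}
\end{equation}

Truncation cannot increase a Gram determinant, so $|\Delta_n(\phi_1,\phi_0)|^2\le G_n$, where $G_n$ is the Gram determinant of the untruncated rows. This is the determinant of the covariance of $n$ consecutive pairs of the moving average part of equation \ref{wold}. Thus $G_{n+1}$ is $G_n$ times the determinant of the error covariance in predicting one such pair from the preceding $n$. The moving average has a spectral matrix of rank one, so this factor tends to zero, and $G_n^{1/n}\to0$.

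The left side of equation \ref{hank} is therefore an integer which tends to zero, and it vanishes for all large $n$. By Kronecker's criterion $b=P/Q$, where $P$ and $Q$ may be taken to have integer coefficients. Since $Q\phi_0=P\phi_1$, equation \ref{wold} gives
\[
Q*X_0-P*X_1=Q*X^d_0-P*X^d_1 ,
\]
which is determined by the remote past. If the remote past is trivial then $X^d$ is constant and the spectral matrix is $(\phi_a\phi_c^*)$. Both $\phi_a$ have nonzero boundary values almost everywhere, so the coherence is one almost everywhere. This proves theorem \ref{T3}. \qed

\end{document}
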